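# Hidden Laplace: Exact Last-Iterate Accounting for Laplace DP-SGD via Score Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace noise of scale $b$ adds variance $2b^2$ to each model parameter. Under $\ell_2$ clipping in high dimension, however, one noisy step is credited with only the Rényi privacy of Gaussian noise of variance $b^2$. Composition and privacy amplification by iteration both carry this factor of two through the whole training run. We ask how much of it remains when only the final model is released.

We compute the exact worst-case moments accountant of the last iterate, over all dimensions and all update maps with prescribed Lipschitz constants and $\ell_2$ sensitivities. The formula holds for every moment order and every number of steps. For nonexpansive updates, the factor of two disappears in the limit. A record followed by $k$ noise draws is protected by an effective variance $W_kb^2$, where $W_1=1$, $W_2=(3+\sqrt5)/2$ and $W_k=2k-\frac12\log k+O(1)$. Earlier analysis gives $k$. For a record used in all $T$ steps, the privacy cost falls from $T$ to $T/2+(\frac38(2\pi)^{2/3}+o(1))T^{1/3}$.

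## I. Introduction

Differentially private stochastic gradient descent (DP-SGD) [2] clips gradients in the $\ell_2$ norm and usually adds Gaussian noise. In their Lap₂ framework, Mohammady et al. [1] keep $\ell_2$ clipping and add independent Laplace coordinates instead. They assess utility by a signal-to-noise ratio, and privacy by summing a moments accountant over the steps.

These two assessments see different features of the noise. The accumulated perturbation depends on the variance, $2b^2$. The privacy of one high-dimensional step depends on the inverse Fisher information, which is only $b^2$ [3], [4]. On this accounting, Laplace training wastes half of its noise.

To exploit the gap, an attacker needs to look at individual noise draws. An attacker who receives only the final model sees many draws mixed together, which suggests a central limit effect. However, the draws are separated by nonlinear updates, and the dimension can far exceed the number of steps. The updates could extract information from each draw before the next one hides it.

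We show that they can, and we determine exactly how much. The main tool is to split a perturbation into a part that the current draw absorbs and a *random* part that is passed to later draws. The contributions are:

1. The exact dimension-free moments accountant for the last iterate of Laplace noisy iterations (Theorem III.7).
2. Matching examples that are gradient steps, and that come from smooth convex losses in the nonexpansive case.
3. Sharp rates for single-pass and full-batch training, and for expansive updates (Corollary IV.1).
4. A transfer principle for nonexpansive updates: after nine extra noise draws, Laplace training satisfies the worst-case accountant of Gaussian training with 97% of its per-step variance (Corollary IV.2).

## II. Preliminaries

### A. Differential Privacy

A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on adjacent datasets satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. For $\lambda>0$, the *moments accounting function* (MAF) of the pair is

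$$\alpha(\lambda)=\log \mathbb E_{P'}\big[(dP/dP')^{\lambda+1}\big]=\lambda D_{\lambda+1}(P\|P'),$$

where $D_{\lambda+1}$ is the Rényi divergence. We use three standard facts.

- The MAF cannot increase under post-processing, and it is lower semicontinuous under weak convergence of the pair [5].
- Two Gaussians with equal variance, whose means are $\mu$ standard deviations apart, have $\alpha(\lambda)=\lambda(\lambda+1)\mu^2/2$.
- If $\alpha(\lambda)\le\lambda(\lambda+1)\mu^2/2$ for all $\lambda$ and all adjacent pairs, the mechanism is $(\epsilon,\delta)$-DP [6] with

$$\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}. \tag{II.1}$$

### B. Training with Hidden Iterates

Vector norms are Euclidean and matrix norms are operator norms, unless marked otherwise. Let $\xi_1,\dots,\xi_T\in\mathbb R^n$ have independent coordinates with density $\frac12e^{-|x|}$.

**Definition II.1 (Admissible Pair).** Fix $L_1,\dots,L_T>0$ and $c_1,\dots,c_T\ge0$. An *admissible pair* consists of two iterations with a common starting point,

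$$X_t=\phi_t(X_{t-1})+b\xi_t,\qquad X'_t=\phi'_t(X'_{t-1})+b\xi_t,$$

in which $\phi_t$ and $\phi'_t$ are $L_t$-Lipschitz and $\sup_x\|\phi_t(x)-\phi'_t(x)\|\le c_t$. We write $\alpha(\lambda)$ for the MAF of the laws of $X_T$ and $X'_T$.

For $L_t=1$, this is the model of privacy amplification by iteration [7]. It describes DP-SGD on a given sequence of batches. Take learning rate $\eta$, batch size $B$ and clipping threshold $C$. Zeroing out one record gives $c_t=\eta C/B$ at the steps that use it, and $c_t=0$ elsewhere. Replacing a record doubles $c_t$.

For any $\beta$-smooth losses one may take $L_t=1+\eta\beta$, because clipping is nonexpansive. If the losses are also convex and $C$-Lipschitz, and $\eta\le2/\beta$, one may take $L_t=1$. A projection onto a closed convex set can be absorbed into the next map.

## III. Problem Statement

The existing bound for $L_t=1$ is the shift-reduction theorem of Feldman et al. [7]. Choose $u_t\ge0$ so that the partial sums of $c_t-u_t$ are nonnegative and the full sum is zero. The theorem states that

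$$\alpha(\lambda)\le\lambda\sum_t r_n(u_t),\qquad r_n(u)=\sup_{\|v\|\le u}D_{\lambda+1}(v+b\xi_1\,\|\,b\xi_1). \tag{III.1}$$

A standard calculation shows what this gives in high dimension.

**Proposition III.1 (Cost of a Deterministic Shift).** $\sup_n r_n(u)=(\lambda+1)u^2/(2b^2)$.

*Proof.* A coordinate shifted by $bx$ is $|x|$-DP, so its divergence is at most $(\lambda+1)x^2/2$ [6]. For $x\ge0$, its MAF equals [8]

$$\log\frac{(\lambda+1)e^{\lambda x}+\lambda e^{-(\lambda+1)x}}{2\lambda+1}=\frac{\lambda(\lambda+1)x^2}{2}+O(x^3).$$

Divergences add over coordinates, so the vectors $v=(u/\sqrt n)(1,\dots,1)$ attain the bound in the limit. ∎

Thus the dimension-free form of (III.1) treats Laplace noise as Gaussian noise of half the variance, however long the run is.

> **Problem Statement.** When only the final model is released, how much of the variance $2b^2$ counts toward privacy? What is the supremum of $\alpha(\lambda)$ over all dimensions and all admissible pairs?

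### A. The Last-Iterate Laplace Accountant

We begin with one coordinate. All proofs are in Appendix A. For $S>1$ let $U_S(x)=e^{-|x|/(S-1)}$, and let $U_1=0$. Define

$$f_S(x)=\operatorname{sgn}(x)\,(1-U_S(x)),\qquad k_S(x)=(1-1/S)\,U_S(x).$$

**Lemma III.2 (Score Splitting).** Let $\xi$ be a standard Laplace variable and $S\ge1$. For every bounded Lipschitz function $h$ and every real $z$,

$$\mathbb E h'(\xi)=\mathbb E[h(\xi)f_S(\xi)]+\mathbb E[h'(\xi)k_S(\xi)], \tag{III.2}$$

$$\mathbb E\exp\Big(zf_S(\xi)+\frac{z^2U_S(\xi)^2}{2S}\Big)\le\exp\Big(\frac{z^2}{2S}\Big). \tag{III.3}$$

Identity (III.2) divides an infinitesimal shift into a score $f_S$, paid now, and a residual shift $k_S$, paid later. Inequality (III.3) bounds the two costs jointly. Chaining it over the steps leads to a scalar optimization problem.

**Definition III.3 (Schedule).** Let $\psi(S)=(S-1)^2/S$. A *schedule* is a sequence $S_0,\dots,S_T\ge1$ with $S_0=S_T=1$ and

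$$d_t:=S_t-L_t^2\,\psi(S_{t-1})>0\qquad(1\le t\le T).$$

Set

$$V=\inf_{\text{schedules}}\ \sum_{t=1}^T\frac{c_t^2}{d_t}. \tag{III.4}$$

The schedule $S_t\equiv1$ corresponds to ordinary composition.

**Theorem III.4 (Upper Bound).** In every dimension, every admissible pair satisfies $\alpha(\lambda)\le\lambda(\lambda+1)V/(2b^2)$ for all $\lambda>0$.

For the converse, take $p\in[0,1]^T$. Put $a_T=1$ and $a_t=L_{t+1}\sqrt{1-p_t^2}\,a_{t+1}$, and define

$$R(p)=\frac{\big(\sum_t c_ta_t\big)^2}{\sum_t 2a_t^2/(1+p_t)}. \tag{III.5}$$

This is the signal-to-noise ratio of an iteration that filters each draw. The filter at step $t$ lowers the noise variance from $2$ to $2/(1+p_t)$. The Lipschitz constraint then forces it to attenuate its output by $\sqrt{1-p_t^2}$.

**Theorem III.5 (Lower Bound).** For every $p$ and $\lambda$, the supremum of $\alpha(\lambda)$ over dimensions and admissible pairs is at least $\lambda(\lambda+1)R(p)/(2b^2)$. This remains true if each $\phi_t$ must be the gradient of a smooth function and each $\phi'_t-\phi_t$ must be constant.

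**Lemma III.6 (No Gap).** $V\le\max_pR(p)$.

The three statements together give the main result.

**Theorem III.7 (Exact Last-Iterate Accountant).** For all $T$, $(L_t)$, $(c_t)$, $b>0$ and $\lambda>0$,

$$\sup_n\ \sup_{\text{admissible pairs}}\alpha(\lambda)=\frac{\lambda(\lambda+1)}{2b^2}\,V,\qquad\text{and}\qquad V=\max_{p\in[0,1]^T}R(p).$$

## IV. Analysis and Framework

### A. Privacy Accounting: Laplace vs Gaussian

**(1) The factor of two fades as training continues.** Define

$$W_0=0,\qquad W_{k+1}=1+\frac{W_k}{2}+\sqrt{W_k+\frac{W_k^2}{4}},$$

so that $\psi(W_{k+1})=W_k$.

**Corollary IV.1 (Sharp Rates).**

(a) Suppose $L_t\equiv1$ and the only nonzero sensitivity is $c_{T-k+1}=c$. Then $V=c^2/W_k$. Moreover, $W_k=2k-\frac12\log k+O(1)$.

(b) If $L_t\equiv1$ and $c_t\equiv c$, then

$$V=c^2\Big[\frac T2+\Big(\frac38(2\pi)^{2/3}+o(1)\Big)T^{1/3}\Big].$$

(c) If $L_t\equiv L>1$ and $c_t\equiv c$, then

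$$V=c^2\Big[\frac{1+\sqrt{1-L^{-2}}}{2}\,T+O_L(1)\Big].$$

Shift reduction gives $c^2/k$ in (a) and $c^2T$ in (b). Composition gives $c^2T$ in (c).

Part (c) shows that the factor of two returns continuously as the updates become expansive. It covers clipped full-batch training on nonconvex $\beta$-smooth losses. There, the long-run cost per step is at most $(1+\sqrt{2\eta\beta})/2$ times the composition cost.

**(2) A few final draws recover almost all of the variance.** Let

$$\Gamma=\max\Big\{\frac{(\sum_t c_ta_t)^2}{\sum_t a_t^2}\ :\ a_T=1,\ \ 0\le a_t\le L_{t+1}a_{t+1}\Big\}.$$

With Gaussian noise of variance $\sigma^2$, affine maps on $\mathbb R$ attain the MAF $\lambda(\lambda+1)\Gamma/(2\sigma^2)$. No Gaussian accountant for this class of maps can therefore be smaller.

**Corollary IV.2 (Transfer Principle).** Always $\Gamma/2\le V\le\Gamma$. Suppose that all $L_t\le1$, and that $m$ further independent Laplace vectors of scale $b$ are added before release. Then the output satisfies

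$$\alpha(\lambda)\le\frac{\lambda(\lambda+1)\Gamma}{2v_mb^2},\qquad v_m=2-\frac1{W_{m+1}}.$$

The extra draws add variance $2mb^2$ to each output coordinate. The number needed does not depend on $n$, on $T$ or on the batch sequence. For example, $v_9>1.94$.

**(3) The gain survives random batches.** Suppose that fixed-size batches are drawn independently at each step, and that each contains the differing record with probability $\zeta$. Assume that all update maps are nonexpansive, with sensitivity $c$ when the record is used and $0$ otherwise.

**Corollary IV.3 (Sampled Training).** Let $\delta\in(0,1)$ and suppose $s=\sqrt{\log(1/\delta)/(\zeta T)}\le1$. Put $k=\lceil sT\rceil$ and add $2k$ further draws before release. The output is $(\epsilon,2\delta)$-DP, where $\epsilon$ is given by (II.1) with

$$\mu^2=\frac{(1+s)^2\zeta^2(T+k)c^2}{v_kb^2}.$$

For fixed $\delta$ and a growing number of epochs $\zeta T$, this is $(1+o(1))\zeta^2Tc^2/(2b^2)$. That is the total signal-to-noise ratio of [1], [9], evaluated at the full Laplace variance. No lower bound on $b/c$ is required.

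### B. Optimal Parameter Selection

Since $\psi$ is convex, each $d_t$ is concave in the schedule. Hence (III.4) is a convex program in $T-1$ variables, whatever the model size. Every feasible schedule certifies privacy, so an approximate solution is safe to use.

> **Algorithm 1: Noise calibration for a given batch sequence**
>
> **Input:** constants $L_t$, sensitivities $c_t$ for each record, target $(\epsilon,\delta)$.
>
> 1. Set $\mu=\sqrt{2\log(1/\delta)+2\epsilon}-\sqrt{2\log(1/\delta)}$.
> 2. For each distinct sensitivity sequence, approximately minimize (III.4). Let $\widehat V$ be the largest value found.
> 3. Train with $b=\sqrt{\widehat V}/\mu$ and release only $X_T$.

## V. Numerical Evaluation

Table I evaluates the formulas above. No training experiments were run.

**Table I.** A record used once and followed by $k$ draws, with $L_t=1$, $c=b$ and $\delta=10^{-5}$. Both values of $\epsilon$ use (II.1).

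| $k$ | $W_k$ | $v_{k-1}$ | $\epsilon$ from (III.1) | $\epsilon$ from Theorem III.7 |
|---|---|---|---|---|
| 1 | 1.000 | 1.000 | 5.30 | 5.30 |
| 2 | 2.618 | 1.618 | 3.64 | 3.16 |
| 3 | 4.390 | 1.772 | 2.94 | 2.40 |
| 5 | 8.106 | 1.877 | 2.25 | 1.75 |
| 10 | 17.731 | 1.944 | 1.57 | 1.17 |

### A. Discussion

**Summing the noise is not the worst case.** For Gaussian noise in the setting of Table I, identity maps are extremal [7]. This fails for Laplace noise. The sum of two standard Laplace variables has Fisher information $\frac12\int_0^\infty\frac{x^2}{1+x}e^{-x}dx\approx0.298$, whereas $1/W_2\approx0.382$. For small $c$, an accountant based on linear losses would therefore understate the leakage.

**Scope.** The upper bound holds in every dimension. Exactness refers to the supremum over dimensions and over the class of Definition II.1, so low-dimensional models or narrower classes of losses may leak less. The theorem determines all moments, but not the exact $(\epsilon,\delta)$ curve. Corollary IV.3 is an upper bound only.

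## VI. Related Work

**Laplace Noise under $\ell_2$ Sensitivity.** Andersson et al. [4] calibrate a Laplace release to its $\ell_2$ sensitivity, and Yan et al. [10] apply such a bound to certified robustness. Dong, Su and Zhang [3] explain the role of Fisher information in high-dimensional noise addition.

Lap₂ [1] motivates our question. We do not use its subsampled multivariate bound as a baseline, because that bound sums subsampled coordinate moments although all coordinates share one sampling decision. For $n=2$, $\lambda=1$, $C/b=3$ and $\zeta\to0$, it gives about $13.7\zeta^2$, while the gradient $(C,C)/\sqrt2$ has MAF about $30.0\zeta^2$.

**Amplification by Iteration.** The closest earlier work is that of Feldman et al. [7]. The model comes from there, as do the ideas of deferring a shift and of ending with steps that use no private data. Balle et al. [11] extend the argument through couplings to Lipschitz maps. Asoodeh et al. [12] use contraction coefficients, and Wei et al. [13] treat Laplace noise in $\ell_1$ geometry. Sharp Gaussian results appear in [14], [15]. To our knowledge, none of these works recovers the full Laplace variance in Euclidean geometry or finds the exact Laplace accountant.

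**Proof Techniques.** Fisher information is known to converge for sums of independent variables [16], [17]. The splitting (III.2) is in the spirit of the variational method of [16], and we iterate it as in Bismut-type derivative formulas [18]. The passage from a gradient bound to a Rényi bound follows the method of Wang's Harnack inequality [19], and the duality involved is discussed in [20]. Our lower bound tracks a scalar statistic through coordinatewise nonlinearities, as state evolution does for message passing [21].

## VII. Conclusion

Under $\ell_2$ sensitivity, a single Laplace draw contributes half of its variance to worst-case Rényi privacy. Across many hidden nonexpansive steps, the draws contribute asymptotically all of it. One convex program gives the exact transition between these regimes and the effect of expansive updates. The exact accountant in a fixed dimension, and the exact accountant under random batches, remain open.

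## Appendix A. Omitted Proofs

Dividing the iterates by $b$ preserves $L_t$ and replaces $c_t$ by $c_t/b$. We therefore take $b=1$.

### A. Proof of Lemma III.2

Let $u=1-k_S$. Integration by parts against the Laplace density gives $\mathbb E(hu)'=\mathbb E[hu\operatorname{sgn}]$. Since $u'=\operatorname{sgn}\cdot\,U_S/S$, we have $u\operatorname{sgn}-u'=f_S$. This proves (III.2).

For $S=1$, (III.3) says that $\cosh z\le e^{z^2/2}$. Let $S>1$, and let $G$ be an independent standard Gaussian. The left side of (III.3) is $\mathbb Ee^{zY}$ for the symmetric variable

$$Y=\operatorname{sgn}(\xi)(1-U)+UG/\sqrt S,\qquad U=U_S(\xi).$$

The variable $U$ is independent of the sign and has density $(S-1)u^{S-2}$ on $(0,1)$. Writing $(x)_j$ for the rising factorial, we have $\mathbb E[(1-U)^iU^j]=i!\,(S-1)_j/(S)_{i+j}$. The binomial theorem gives

$$\frac{\mathbb EY^{2m}}{(2m)!}=\frac1{(S)_{2m}}\sum_{j=0}^m\frac{(S-1)_{2j}}{j!\,(2S)^j}.$$

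Let $A_j=(S)_{2j}/(j!\,(2S)^j)$. The summand with $j=0$ is $A_0$. For $j\ge1$, the summand equals

$$\frac{S-1}{S+2j-1}A_j=A_j-\frac{S+2j-2}{S}A_{j-1}\le A_j-A_{j-1}.$$

The sum is thus at most $A_m$, so $\mathbb EY^{2m}/(2m)!\le1/(m!\,(2S)^m)$. Multiplying by $z^{2m}$ and summing over $m$ proves (III.3). ∎

### B. Proof of Theorem III.4

Fix a schedule and put $v=\sum_tc_t^2/d_t$. Convolving all maps with one smooth, compactly supported probability kernel preserves admissibility and approximates the maps uniformly. By lower semicontinuity, we may assume that the maps are smooth.

Let $\Delta_t=\phi'_t-\phi_t$. For $\theta\in[0,1]$, let $X^\theta_t$ be the iteration with maps $\phi_t+\theta\Delta_t$, which are again $L_t$-Lipschitz. In Steps 1 and 2 we fix $\theta$ and omit it. Let $J_t$ be the Jacobian of the $t$-th map at $X_{t-1}$, and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

**Step 1: A score for the last iterate.** Apply scalar functions coordinatewise, and write $\odot$ for the coordinatewise product. Define

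$$Z_1=\Delta_1(X_0),\qquad Z_{t+1}=J_{t+1}\big(Z_t\odot k_{S_t}(\xi_t)\big)+\Delta_{t+1}(X_t),$$

$$M_t=\langle Z_t,f_{S_t}(\xi_t)\rangle,\qquad M=\sum_tM_t.$$

Each $Z_t$ is bounded and $\mathcal F_{t-1}$-measurable. We claim that every bounded $C^1$ function $g$ with bounded gradient satisfies

$$\frac d{d\theta}\mathbb Eg(X_T)=\mathbb E[g(X_T)M]. \tag{A.1}$$

Let $H_t(x)$ be the expectation of $g(X_T)$ when the iteration starts from $x$ at time $t$. This function is bounded and $C^1$, with bounded gradient. The chain rule gives

$$\nabla H_t(X_t)=\mathbb E[J_{t+1}^\top\nabla H_{t+1}(X_{t+1})\mid\mathcal F_t],$$

$$\frac d{d\theta}\mathbb Eg(X_T)=\sum_t\mathbb E\langle\nabla H_t(X_t),\Delta_t(X_{t-1})\rangle.$$

Put $I_t=\mathbb E\langle\nabla H_t(X_t),Z_t\rangle$. Apply (III.2) to each coordinate of $\xi_t$, conditionally on $\mathcal F_{t-1}$ and the other coordinates. Since $H_t(X_t)=\mathbb E[g(X_T)\mid\mathcal F_t]$, we obtain

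$$I_t=\mathbb E[g(X_T)M_t]+\mathbb E\langle\nabla H_t(X_t),Z_t\odot k_{S_t}(\xi_t)\rangle.$$

For $t<T$, the last term equals $I_{t+1}-\mathbb E\langle\nabla H_{t+1}(X_{t+1}),\Delta_{t+1}(X_t)\rangle$. For $t=T$ it vanishes, because $k_1=0$. Summing over $t$ proves (A.1).

**Step 2: The score is sub-Gaussian.** Let $Q_0=0$ and $Q_t=\|Z_t\odot U_{S_t}(\xi_t)\|^2/S_t$. Then $\|Z_t\odot k_{S_t}(\xi_t)\|^2=\psi(S_t)Q_t$. Since $S_t=L_t^2\psi(S_{t-1})+d_t$, the Cauchy–Schwarz inequality gives

$$\|Z_t\|^2\le\Big(L_t\sqrt{\psi(S_{t-1})Q_{t-1}}+c_t\Big)^2\le S_t\Big(Q_{t-1}+\frac{c_t^2}{d_t}\Big).$$

For real $w$, apply (III.3) to each coordinate with $z=wZ_{t,i}$:

$$\mathbb E\big[e^{wM_t+w^2Q_t/2}\mid\mathcal F_{t-1}\big]\le e^{w^2\|Z_t\|^2/(2S_t)}\le e^{w^2(Q_{t-1}+c_t^2/d_t)/2}.$$

Iterating backward from $Q_T=0$ yields

$$\mathbb Ee^{wM}\le e^{w^2v/2}. \tag{A.2}$$

**Step 3: Integration in $\theta$.** Assume also that $\inf g>0$. Put $r=1+\theta/\lambda$, $G=g(X_T^\theta)^r$ and $\Phi(\theta)=r^{-1}\log\mathbb EG$. Write $\operatorname{Ent}G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. Applying (A.1) to $g^r$ gives

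$$\Phi'(\theta)=\frac{\operatorname{Ent}G+\lambda r\,\mathbb E[GM]}{\lambda r^2\,\mathbb EG}.$$

The entropy inequality states that $\mathbb E[GY]\le\operatorname{Ent}G+\mathbb EG\,\log\mathbb Ee^Y$. With $Y=-\lambda rM$ and (A.2), it gives $\Phi'\ge-\lambda v/2$. Hence the two output laws satisfy

$$\mathbb E_Pg\le e^{\lambda v/2}\big(\mathbb E_{P'}g^{1+1/\lambda}\big)^{\lambda/(\lambda+1)}.$$

By approximation in $L^{1+1/\lambda}(P+P')$, this extends to all bounded measurable $g\ge0$. Take $g=\min(dP/dP',K)^\lambda$. Then $\mathbb E_Pg\ge\mathbb E_{P'}g^{1+1/\lambda}$, so

$$\mathbb E_{P'}\min(dP/dP',K)^{\lambda+1}\le e^{\lambda(\lambda+1)v/2}.$$

Let $K\to\infty$ and take the infimum over schedules. ∎

### C. Proof of Theorem III.5

Since $R$ is continuous, we may assume that $p\in(0,1)^T$. The horizon $T$ is fixed and $n\to\infty$.

**Step 1: Scalar filters.** Direct integration shows that $f=f_{1/p_t}$ satisfies

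$$\mathbb Ef'=p_t,\qquad\mathbb Ef'^2=\frac{p_t^2}{1-p_t^2},\qquad\mathbb Ef^2=\frac{2p_t^2}{1+p_t}.$$

Mollify $f$ with an even kernel and rescale. This gives a bounded, odd, smooth function $F_t$ with bounded derivatives and $\mathbb EF_t'^2=1$. The quantities

$$\gamma_t=\mathbb EF_t'\in(0,1),\qquad\nu_t=\mathbb EF_t^2/\gamma_t^2$$

can be made arbitrarily close to $\sqrt{1-p_t^2}$ and $2/(1+p_t)$, respectively.

**Step 2: A gradient map that applies a filter.** We omit the index $t$ in this step. Let $\bar\gamma=\sqrt{1-\gamma^2}$, and define

$$h(u)=\begin{pmatrix}u\\(F(u)-\gamma u)/\bar\gamma\end{pmatrix},\qquad\Omega=\begin{pmatrix}\gamma&\bar\gamma\\\bar\gamma&-\gamma\end{pmatrix}.$$

Then $\mathbb Eh=0$, $\mathbb Eh'=(1,0)^\top$, $\mathbb E[h'h'^\top]=I$ and $\|\Omega\|=1$. For $x\in\mathbb R^n$, set

$$\Theta(x)=\frac1{\sqrt n}\sum_ih(x_i),\qquad N(x)=D\Theta\,D\Theta^\top=\frac1n\sum_ih'(x_i)h'(x_i)^\top.$$

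Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $\kappa=1/\log\log n$ and the Frobenius norm $\|\cdot\|_F$, define

$$q(y)=\tfrac12y^\top\Omega y\;\chi(\kappa\log\|y\|),\qquad\omega(x)=\chi\big(\kappa^{-2}\|N(x)-I\|_F^2\big),\qquad\Psi=\omega\cdot(q\circ\Theta).$$

The following estimates hold uniformly.

- $\|\nabla^2q\|\le1+O(\kappa)$. Also $|q|$ and $\|\nabla q\|$ are $O(\log^4n)$, because $q$ vanishes for $\|y\|\ge\log^2n$.
- $\|D\Theta\|=O(1)$, and each component of $\Theta$ has a diagonal Hessian with entries $O(n^{-1/2})$.
- Each entry of $N$ is bounded, with gradient $O(n^{-1/2})$ and Hessian $O(n^{-1})$. Hence $\|\nabla\omega\|=O(\kappa^{-2}n^{-1/2})$ and $\|\nabla^2\omega\|=O(\kappa^{-4}n^{-1})$.

It follows that $\nabla^2\Psi=\omega\,D\Theta^\top(\nabla^2q)D\Theta+o(1)$ uniformly. Where $\omega\ne0$, we have $\|D\Theta\|^2=\|N\|\le1+2\kappa$. Thus $\sup_x\|\nabla^2\Psi(x)\|\le1+o(1)$.

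Choose positive $\rho_n\to1$ such that $\rho_n\sup_x\|\nabla^2\Psi_t(x)\|<1$ for every $t$. Let $e=n^{-1/2}(1,\dots,1)$. The maps

$$\phi_1=0,\qquad\phi_{t+1}=\rho_nL_{t+1}\nabla\Psi_t,\qquad\phi'_t=\phi_t+c_te$$

form an admissible pair of the required kind.

**Step 3: The limit.** Let $\theta\in\{0,1\}$ indicate which of the two iterations is run. Write its iterates as $X_t=Y_t+\xi_t$, and put $y_t=\langle e,Y_t\rangle$. We show by induction that $\|Y_t\|_\infty=O_P(n^{-1/2})$. This holds for $Y_1=\theta c_1e$.

Assume it for $t$. Taylor expansion gives

$$\Theta_t(X_t)=\Theta_t(\xi_t)+\frac1{\sqrt n}\sum_ih_t'(\xi_{t,i})Y_{t,i}+O_P(n^{-1/2}).$$

Given $Y_t$, the middle term has mean $(y_t,0)^\top$ and variance $O(\|Y_t\|_\infty^2)$. Therefore

$$\Theta_t(X_t)=\Theta_t(\xi_t)+(y_t,0)^\top+o_P(1)=O_P(1). \tag{A.3}$$

Also $N_t(X_t)=N_t(\xi_t)+O(\|Y_t\|_\infty)=I+O_P(n^{-1/2})$. With probability tending to one, both cutoffs therefore equal $1$ near $X_t$, and then

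$$\nabla\Psi_t(X_t)=D\Theta_t(X_t)^\top\Omega_t\Theta_t(X_t).$$

The entries of this vector are uniformly $O_P(n^{-1/2})$, which completes the induction.

Now consider the statistic

$$s_t=\frac1{\gamma_t\sqrt n}\sum_iF_t(X_{t,i})=\frac{(\gamma_t,\bar\gamma_t)\,\Theta_t(X_t)}{\gamma_t}.$$

The vector $D\Theta_t\,e$ is the first column of $N_t$. Together with (A.3), this gives

$$s_t=y_t+G_t+o_P(1),\qquad y_{t+1}=L_{t+1}\gamma_ts_t+\theta c_{t+1}+o_P(1),$$

where $G_t=\gamma_t^{-1}n^{-1/2}\sum_iF_t(\xi_{t,i})$. The $G_t$ are independent and converge in law to $\mathcal N(0,\nu_t)$. Put $\tilde a_T=1$ and $\tilde a_t=L_{t+1}\gamma_t\tilde a_{t+1}$. Then

$$s_T\ \Rightarrow\ \mathcal N\Big(\theta\sum_tc_t\tilde a_t,\ \sum_t\nu_t\tilde a_t^2\Big).$$

The statistic $s_T$ is a function of the output. Post-processing and lower semicontinuity give

$$\liminf_{n\to\infty}\alpha(\lambda)\ge\frac{\lambda(\lambda+1)}2\cdot\frac{(\sum_tc_t\tilde a_t)^2}{\sum_t\nu_t\tilde a_t^2}.$$

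As the mollification in Step 1 is removed, the last fraction tends to $R(p)$. ∎

### D. Proof of Lemma III.6

First suppose that all $c_t>0$. The constraints $\psi(S_{t-1})<S_t/L_t^2$ bound the set of schedules, by backward induction from $S_T=1$. The objective diverges when any $d_t\to0$. Hence a minimizer exists.

At the minimizer, put $a_t=c_t/d_t$ and $p_t=1/S_t$. For $1\le t<T$, the derivative of the objective in $S_t$ is

$$-a_t^2+L_{t+1}^2a_{t+1}^2\psi'(S_t),\qquad\text{where }\psi'(S_t)=1-p_t^2.$$

This is negative at $S_t=1$. So $S_t>1$ and the derivative vanishes. Thus $(a_t)$ is a positive multiple of the sequence in (III.5). Using $S-\psi(S)/\psi'(S)=2S/(S+1)$ and $p_T=1$, we get

$$V=\sum_tc_ta_t=\sum_ta_t^2d_t=a_T^2+\sum_{t<T}a_t^2\Big(S_t-\frac{\psi(S_t)}{\psi'(S_t)}\Big)=\sum_t\frac{2a_t^2}{1+p_t}.$$

Hence $R(p)=V$.

In general, increase every $c_t$ by a small positive amount and let that amount tend to zero. The claim follows because $V$ is nondecreasing in $(c_t)$ and $\max_pR(p)$ is continuous in $(c_t)$. ∎

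### E. Proof of Corollary IV.1

By homogeneity, take $c=1$.

**Part (a).** Let $t=T-k+1$. The constraints after step $t$ force $d_t\le S_t\le W_k$. Schedules with $S_j=1$ for $j<t$ approach this value, so $V=1/W_k$.

The identity $W_j-W_{j-1}=2-1/W_j$ gives $W_k=2k-\sum_{j\le k}1/W_j$ and $W_j\ge j$. Thus $W_j=2j-O(\log(j+1))$. Substituting this into the sum gives the stated expansion.

**Part (b).** Define a cycloid $x(u)$ on $[0,1]$ by

$$u=\frac{\vartheta-\sin\vartheta}{2\pi},\qquad x=\frac{1-\cos\vartheta}{(2\pi)^{2/3}},\qquad0\le\vartheta\le2\pi.$$

Direct calculation gives $x''=-x^{-2}$, $x(u)\asymp\min(u,1-u)^{2/3}$, and

$$\int_0^1\frac{du}x=\int_0^1x'^2\,du=(2\pi)^{2/3}=:I.$$

For the upper bound, take

$$S_t=1+\min\{T^{2/3}x(t/T),\ t/2,\ (T-t)/2\}.$$

The first entry attains the minimum for all but $O(1)$ values of $t$. The sequence is concave with $S_0=S_T=1$, so its increments $w_t=S_t-S_{t-1}$ lie in $[-\frac12,\frac12]$.

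With $j=\min(t,T+1-t)$, we have $S_{t-1}\asymp j^{2/3}$, and concavity gives $|w_t|=O(j^{-1/3})$. Since $d_t=2+w_t-1/S_{t-1}\ge\frac12$,

$$\frac1{d_t}=\frac12-\frac{w_t}4+\frac1{4S_{t-1}}+\frac{w_t^2}8+O(1/j).$$

The increments sum to zero. Convexity of $1/x$ gives $\sum_t1/S_{t-1}\le IT^{1/3}+O(1)$. The Cauchy–Schwarz inequality gives $\sum_tw_t^2\le IT^{1/3}+O(1)$. Hence

$$V\le T/2+\tfrac38IT^{1/3}+O(\log T).$$

For the lower bound, fix $K>0$. Put $P=\min(1/x,K)$ and $p_t=T^{-2/3}P(t/T)$. In (III.5) we then have, uniformly in $t$,

$$a_t=1+T^{-1/3}\big(A(t/T)+o(1)\big),\qquad A(u)=-\frac12\int_u^1P^2.$$

Let $\operatorname{Var}$ denote variance under the uniform law on $[0,1]$. Then

$$\frac{(\sum_ta_t)^2}{T\sum_ta_t^2}=1-\frac{\operatorname{Var}A+o(1)}{T^{2/3}},\qquad\frac{\sum_ta_t^2/(1+p_t)}{\sum_ta_t^2}=1-\frac{\int P+o(1)}{T^{2/3}}.$$

Therefore

$$R(p)=\frac T2+\frac{T^{1/3}}2\Big(\int P-\operatorname{Var}A+o(1)\Big).$$

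Since $0\le A'\le-x''/2$, the increments of $A$ are dominated by those of $-x'/2$. Hence $\operatorname{Var}A\le\operatorname{Var}(x'/2)=I/4$. Finally, $\int P\to I$ as $K\to\infty$, which gives the constant $\frac38I$.

**Part (c).** Let $p_*=\sqrt{1-L^{-2}}$. The choice $p_t\equiv p_*$ gives $a_t\equiv1$, so $V\ge T(1+p_*)/2$.

Conversely, $S-L^2\psi(S)$ increases from $1$ to $2/(1+p_*)$ on $[1,1/p_*]$. For $t\ge1$, take $S_t=\min\{1/p_*,\,1+(T-t)/2\}$. Every $d_t$ is at least $\frac12$, and all but $O_L(1)$ of them equal $2/(1+p_*)$. ∎

### F. Proof of Corollary IV.2

As $p$ varies, the sequences $(a_t)$ in (III.5) are exactly those in the definition of $\Gamma$. Since $1\le2/(1+p_t)\le2$, we get $\Gamma/2\le V\le\Gamma$.

Regard the extra draws as steps $T+1,\dots,T+m$ with $L_t=1$ and $c_t=0$. Take any $p\in[0,1]^{T+m}$. For $t<T+m$ and $S\ge1$, the inequality $p_t^2S+1/S\ge2p_t$ gives

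$$a_t^2S-L_{t+1}^2a_{t+1}^2\psi(S)=L_{t+1}^2a_{t+1}^2\Big(2-p_t^2S-\frac1S\Big)\le\frac{2a_t^2}{1+p_t}.$$

Use this with $S_t=W_{m+1}$ for $1\le t\le T$ and $S_{T+j}=W_{m+1-j}$ for $1\le j\le m$. At the last index, use $a_t^2\le2a_t^2/(1+p_t)$ instead.

With $S_0=1$, this sequence has $d_t\ge W_{m+1}-W_m=v_m$ for $t\le T$, and $d_t=0$ afterward. Summing gives

$$\sum_{t\le T+m}\frac{2a_t^2}{1+p_t}\ge\sum_{t\le T+m}a_t^2d_t\ge v_m\sum_{t\le T}a_t^2.$$

Hence $R(p)\le\Gamma/v_m$ for every $p$, and Theorem III.7 applies. ∎

### G. Proof of Corollary IV.3

Let $N_j$ count the uses of the record in the last $j$ training steps. Since $e^s-1\le s(1+s)$, the process $\exp(sN_j-s(1+s)\zeta j)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$N_j\le(1+s)\zeta j+\frac{\log(1/\delta)}s\le(1+s)\zeta(j+k)\qquad\text{for all }j\le T.$$

Fix a batch sequence with this property, and count the first $k$ extra draws as steps of sensitivity zero. Every suffix of $(c_1,\dots,c_{T+k})$ then has average at most $\bar c=(1+s)\zeta c$.

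For nonnegative nondecreasing $(a_t)$, summation by parts gives $\sum_tc_ta_t\le\bar c\sum_ta_t$. Thus $\Gamma\le\bar c^2(T+k)$.

Apply Corollary IV.2 with the remaining $k$ draws, and then (II.1). This gives $(\epsilon,\delta)$-indistinguishability for the fixed batches. The batch indices have the same law on both datasets, so averaging over them adds at most $\delta$. ∎

## Appendix B. Further Analysis: A Single Loss Suffices

The maps in Appendix A-C change with $t$. When $L_t\equiv L$ and $c_t\equiv c$, one extra coordinate can serve as a clock and remove this dependence.

Let $\tau_t=\sum_{j=0}^{t-1}(L/2)^j$. For $1\le t<T$, choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports that avoid $0$, such that $\chi_t=1$ near $\tau_t$. Define

$$\Psi(x,\tau)=\frac L4\tau^2+A\tau+\rho_nL\sum_{t=1}^{T-1}\chi_t(\tau/A)\,\Psi_t(x).$$

For fixed $n$, each $\Psi_t$ is bounded and has bounded gradient. Hence $\|\nabla^2\Psi\|\le L$ for large $A$.

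Run the maps $\nabla\Psi$ and $\nabla\Psi+c(e,0)$ from the origin. After $t$ steps, the clock reads $A\tau_t+O_P(1)$ as $A\to\infty$. With probability tending to one, the other coordinates therefore follow the iterations of Appendix A-C. By lower semicontinuity, the same lower bound holds.

The map $\nabla\Psi$ is a gradient step for the loss $(\frac12\|\cdot\|^2-\Psi)/\eta$. For $L=1$, this loss is convex and $(2/\eta)$-smooth, and the adjacent loss differs from it by a linear term. Corollary IV.1(b) is thus exact for ordinary full-batch descent on convex $\beta$-smooth losses with bounded gradient sensitivity, at step size $\eta=2/\beta$.
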